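# PACE: The Optimal Step-Parallel Speedup of Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-parallel training computes the trajectory of a sequential optimizer by solving a triangular nonlinear system. For Adam, that system contains a feedback loop through the second moment. We determine what the loop costs. Let $\lambda$ be the effective step size times the smoothness constant, and let $q\propto1-\beta_2$ bound the relative growth of the second moment in one step. For long runs on smooth convex losses at small step sizes, the optimal number of parallel gradient rounds for reproducing $T$ steps of Adam is

$$\Theta\big(\lambda T\,\min\{1,q/\lambda\}^{1/3}\big),$$

with universal constants. The lower bound holds for every randomized algorithm with polynomially many devices, already for full-batch Adam on one convex function. When $q\ge\lambda$, the fixed-point iteration of PASO attains it, and does so without convexity. When $q\ll\lambda$, a new solver, PACE, attains it. Delaying the second moment changes the optimizer and provably allows a larger speedup.

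## 1. Introduction

Lu et al. (2026) write $T$ optimizer steps as triangular nonlinear equations (TNEs). Their method, PASO, solves these by fixed-point iteration (FPI), evaluating the gradients of many steps in each round. They prove that $K\le T$ rounds suffice and report ratios $T/K$ of up to 21, the largest being for Adam and AdamW. They suggest that more devices and stronger solvers could increase the speedup.

Their framework treats SGD and Adam alike, but the two differ in an important way. On a smooth convex loss, a small SGD step is nonexpansive (Hardt et al., 2016). In Adam, a wrong gradient also corrupts the denominators of later steps. This suggests a question: *how much step parallelism does Adam's second moment leave available, even when the losses are convex and the solver is the best possible?*

We answer it up to universal constants. Our contributions are as follows:

- we show that FPI reproduces Adam in $O(\lambda T)$ rounds plus a logarithmic term, assuming neither convexity nor bounded gradients;
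- we introduce PACE (Pipelined Averaging with Causal Extrapolation), which lowers the leading term to $O(\lambda^{2/3}q^{1/3}T)$ on convex losses when $q\le\lambda$;
- we prove a matching lower bound in both regimes, so Adam's worst-case speedup stays bounded however long the run is.

## 2. Related Work

**Step Parallelism.** PASO builds on Picard sampling of diffusion models (Shih et al., 2023). Its analysis of Adam uses the Lipschitz constant $L/\sqrt\epsilon+M^2L/\epsilon^{3/2}$, where $M$ bounds the gradients, and it gives no lower bound. Araújo et al. (2026) apply multigrid in time to gradient and proximal-gradient methods. Gonzalez et al. (2025) relate the Lyapunov exponent of a recurrence to the conditioning of a merit function for its trajectory. Their negative conclusions concern solvers that minimize this function. Ours covers every solver with first-order access. We know of no earlier lower bound on the rounds needed to reproduce an adaptive optimizer.

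**Parallel Lower Bounds.** Revealing hidden directions one round at a time goes back to Nemirovski (1994); see also Woodworth et al. (2018) and Diakonikolas & Guzmán (2019). Bubeck et al. (2019) shield such directions behind a second convex function. We borrow both ideas. Those works concern minimization, whereas we must make Adam itself traverse the hidden chain at constant speed. Our relay along slowly rotating directions is the Zeno dragging of Aharonov & Vardi (1980). Reddi et al. (2018) exploit the second moment with periodic gradients, and Attia & Koren (2021) build a convex loss around an unstable run of Nesterov's method.

**Acceleration.** PACE combines Nesterov-type averaging with optimistic extrapolation (Popov, 1980). Related combinations solve monotone problems with a gradient part (Chen et al., 2017; Chen & Wei, 2023). Pipelined sweeps appear in Christlieb et al. (2010), exponentially weighted norms in Bielecki (1956), and delayed second moments in Zhou et al. (2019). The new ingredients of our upper bounds are the estimates for Adam's nonlinear update map in Lemmas A.1 and B.1.

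## 3. Proposed Method

### 3.1. Preliminary: Adam

Fix the mini-batches, and let $f_t:\mathbb R^n\to\mathbb R$ be the loss at step $t$. From given $w_0$, $v_{-1}\ge0$ and $m_{-1}=0$, Adam (Kingma & Ba, 2015) sets $g_t=\nabla f_t(w_t)$ and, coordinatewise,

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+\gamma g_t^2,\qquad w_{t+1}=w_t-\frac{\eta\, m_t}{\sqrt{v_t+\epsilon_1}+\epsilon_2}.\tag{1}$$

Here $\gamma=1-\beta_2$, and we always assume $0<\gamma\le(1-\beta_1)/2$. The constants $\epsilon_1,\epsilon_2\ge0$ cover both usual placements of $\epsilon$. We omit bias correction. RMSProp is the case $\beta_1=0$.

**Assumption 3.1** (Smoothness and Floor). Each $\nabla f_t$ is $L$-Lipschitz in the Euclidean norm $|\cdot|$. Along the sequential run, $v_t+\epsilon_1\ge\nu^2>0$ in every coordinate, where $\epsilon_1\le\nu^2$ and $\epsilon_2\le\nu$.

The floor is automatic if $\nu^2=\epsilon_1$. It may also come from gradient noise. Put $\lambda=\eta L/\nu$.

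**Assumption 3.2** (Convex Regime). Each $f_t$ is convex, $\|\nabla f_t\|_\infty\le G$ everywhere with $G\ge2\nu$, and $\lambda\le(1-\beta_1)/16$.

Put $q=\gamma G^2/\nu^2$.

**Definition 3.3** (Step-Parallel Solver). A solver with $p$ devices knows the parameters and the initial state. In each round it chooses $p$ pairs $(t,x)$ and receives $f_t(x)$ and $\nabla f_t(x)$ for each. It may use randomness and unlimited computation between rounds. It has accuracy $\delta$ if its output satisfies $\max_{t\le T}|\hat w_t-w_t|\le\delta$.

Let $R$ be a known bound on $\max_t|w_t-w_0|$, and set $\Lambda=\log(2+TR/\delta)$. Under Assumptions 3.1 and 3.2 one can take $R=\eta TG\sqrt n/\nu$.

### 3.2. Motivation

The following heuristic explains the cube root. In $\tau$ steps, a convex loss can pass a displacement through about $\sqrt{\lambda\tau}$ coordinates while losing only a constant fraction of it. A solver must discover these coordinates one after another.

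Adam can then restore the displacement. The loss spends it on shaking two fresh coordinates that are drifting steadily. Shaking inflates their second moments by a fraction $q\tau$ and brakes the drift. The resulting lag is about $q\tau\sqrt{\lambda\tau}$ times the displacement spent.

The cycle therefore sustains itself at $\tau\approx(\lambda q^2)^{-1/3}$. It visits $\sqrt{\lambda\tau}/\tau\approx\lambda^{2/3}q^{1/3}$ new coordinates per step.

### 3.3. Solving the TNEs by Fixed-Point Iteration

For any sequence $g=(g_t)$, define $m_t(g)$ and $v_t(g)$ by the first two recursions of (1), and set

$$U_t(g)=\frac{\eta\, m_t(g)}{\sqrt{\max\{v_t(g)+\epsilon_1,\nu^2\}}+\epsilon_2},\qquad W_t(g)=w_0-\sum_{u<t}U_u(g).\tag{2}$$

Write $\nabla F(x)=(\nabla f_t(x_t))_{t<T}$. The sequential run solves the TNEs $w=W(\nabla F(w))$. FPI iterates $x^{k+1}=W(\nabla F(x^k))$ from $x^0\equiv w_0$. This is PASO with a full window, apart from the maximum in (2), which is inactive when $\nu^2=\epsilon_1$.

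**Proposition 3.4** (Convergence of FPI; see App. A for proof). *Under Assumption 3.1, FPI reaches accuracy $\delta$ in $\lceil17\lambda T+\Lambda\rceil$ rounds with $T$ devices.*

### 3.4. Complete Algorithm

PACE divides the steps into blocks. Each sweep predicts the updates within a block from the two previous sweeps. It then moves the query points a fraction $\theta$ toward that prediction.

---

**Algorithm 1** PACE

**Input:** block length $b\ge1/\lambda$ and number of sweeps $k_*$.

1. Set $\theta=1/(8\lambda b)$, $\alpha=1-\theta$, $x^0\equiv w_0$, $g^0=\nabla F(x^0)$ and $U^{-1}=U^0=U(g^0)$.
2. For $1\le k\le k_*$ and $1\le j\le\lceil T/b\rceil$, process block $j$ of sweep $k$ in round $k+j$. With $s=(j-1)b$, compute for all $t$ in the block
$$x_t^k=\alpha x_t^{k-1}+\theta\Big(W_s(g^k)-\sum_{u=s}^{t-1}\big[U_u^{k-1}+\alpha(U_u^{k-1}-U_u^{k-2})\big]\Big).$$
Query $g_t^k=\nabla f_t(x_t^k)$ in parallel, and set $U_t^k=U_t(g^k)$.

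**Return:** $W(g^{k_*})$.

---

The point $W_s(g^k)$ involves only earlier blocks. Hence every query point is determined by earlier rounds, and each round makes at most $T$ queries.

**Theorem 3.5** (Convergence of PACE; see App. B for proof). *Under Assumptions 3.1 and 3.2 with $q\le\lambda$, PACE with the parameters of App. B reaches accuracy $\delta$ in*

$$O\big(\lambda^{2/3}q^{1/3}T+\sqrt{\lambda T\Lambda}+\Lambda\big)$$

*rounds. Suppose instead that the denominators in (1) and (2) use $v_{t-B}$, where $v_u=v_{-1}$ for $u<0$ and the floor also holds for $v_{-1}$. If $B\ge\log(2\lambda/q)/(4q)$, the first term improves to $\sqrt{\lambda q}\,T$.*

## 4. Efficiency Analysis

Define

$$S^\star=\frac1\lambda\max\Big\{1,\frac\lambda q\Big\}^{1/3}.$$

**Theorem 4.1** (Lower Bound; see App. C for proof). *There are universal constants $c,C>0$ with the following property. Fix any parameters allowed by Assumptions 3.1 and 3.2, any $T\ge C\lambda(S^\star)^2$ and any $p$. Let $n$ exceed a fixed polynomial in $T$, $p$ and $G/\nu$. For every solver with $p$ devices and fewer than $cT/S^\star$ rounds, there is an instance satisfying both assumptions, with $f_0=\dots=f_{T-1}$, on which*

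$$\Pr\big[\|\hat w_T-w_T\|_\infty\le\nu/L\big]<1/2.$$

**Corollary 4.2** (Optimal Speedup). *In the setting of Theorem 4.1, let $p\ge T$, $\delta\le\nu/L$ and $T\ge\lambda(S^\star)^2\Lambda$, with $R=\eta TG\sqrt n/\nu$. The optimal worst-case number of rounds is $\Theta(T/S^\star)$.*

*Proof.* Since $\lambda S^\star\ge1$, both $\Lambda$ and $\sqrt{\lambda T\Lambda}$ are at most $T/S^\star$. Combine Theorem 4.1 with Proposition 3.4 if $q\ge\lambda$, and with Theorem 3.5 otherwise. ∎

*Table 1.* Worst-case speedup $T/K$ for long runs on convex losses.

| Optimizer | Regime | Speedup | Attained by |
|---|---|---|---|
| Adam | $q\ge\lambda$ | $\Theta(\lambda^{-1})$ | FPI |
| Adam | $q\le\lambda$ | $\Theta(\lambda^{-2/3}q^{-1/3})$ | PACE |
| Adam with delayed $v$ | $q\le\lambda$ | $\Omega(\lambda^{-1/2}q^{-1/2})$ | PACE |

Three conclusions follow.

- **FPI is optimal at the default parameters.** For $(\beta_1,\beta_2)=(0.9,0.999)$, Assumption 3.2 gives $q\ge0.004$ and $\lambda\le0.00625$, so $S^\star<1.2/\lambda$. No first-order solver, including Anderson acceleration, improves the worst case by more than a universal factor. Convexity does not help either.
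- **Longer memory buys a cube root.** If $G=O(\nu)$ and $\gamma\le\lambda$, the optimal speedup is $\Theta\big(\lambda^{-2/3}(1-\beta_2)^{-1/3}\big)$.
- **Delay buys more.** For $q\ll\lambda$, the delayed optimizer can be reproduced in a factor $\Omega((\lambda/q)^{1/6})$ fewer rounds than any solver needs for Adam.

## 5. Limitations and Discussion

Our results count gradient rounds, and we report no experiments or wall-clock gains. The lower bound is a high-dimensional worst case with unoptimized constants. It concerns reproducing the weights in every coordinate. It does not exclude faster methods that match only the final loss, or that have small error on average over coordinates. We do not treat bias correction or weight decay, and we prove no lower bound for the delayed optimizer.

## 6. Conclusion

Adam's second moment forces a number of rounds linear in the length of the run, even on one smooth convex function. We determined the optimal coefficient up to universal constants. FPI attains it when $q\ge\lambda$, and PACE attains it when $q\le\lambda$.

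## References

- Aharonov, Y. and Vardi, M. Meaning of an individual "Feynman path". *Phys. Rev. D*, 1980.
- Araújo, G. H. M., Krzysik, O. A., and De Sterck, H. Parallel-in-iteration optimization using multigrid reduction-in-time. arXiv:2603.20879, 2026.
- Attia, A. and Koren, T. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.
- Bielecki, A. Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bull. Acad. Polon. Sci.*, 1956.
- Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., and Sidford, A. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- Chen, L. and Wei, J. Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations. arXiv:2303.09009, 2023.
- Chen, Y., Lan, G., and Ouyang, Y. Accelerated schemes for a class of variational inequalities. *Math. Program.*, 2017.
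- Christlieb, A., Macdonald, C., and Ong, B. Parallel high-order integrators. *SIAM J. Sci. Comput.*, 2010.
- Diakonikolas, J. and Guzmán, C. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.
- Gonzalez, X., Kozachkov, L., Zoltowski, D., Clarkson, K., and Linderman, S. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.
- Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better. *ICML*, 2016.
- Kingma, D. and Ba, J. Adam: A method for stochastic optimization. *ICLR*, 2015.
- Lu, J. et al. PASO: Step parallel stochastic optimization. *ICML*, 2026.
- Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Popov, L. D. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes*, 1980.
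- Reddi, S., Kale, S., and Kumar, S. On the convergence of Adam and beyond. *ICLR*, 2018.
- Shih, A., Belkhale, S., Ermon, S., Sadigh, D., and Anari, N. Parallel sampling of diffusion models. *NeurIPS*, 2023.
- Woodworth, B., Wang, J., Smith, A., McMahan, B., and Srebro, N. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
- Zhou, Z. et al. AdaShift: Decorrelation and convergence of adaptive learning rate methods. *ICLR*, 2019.

## A. Proof of Proposition 3.4

### A.1. Notation

In all appendices we measure weights in units of $\eta$ and gradients in units of $\nu$. Thus $\eta=\nu=1$, $L=\lambda$, $q=\gamma G^2$ and $\epsilon_1,\epsilon_2\le1$. Put

$$\kappa=\frac{\beta_1}{1-\beta_1},\qquad P(v)=\frac1{\sqrt{\max\{v+\epsilon_1,1\}}+\epsilon_2}.$$

The function $P$ is nonincreasing with values in $(0,1]$. Both $P$ and $\log P$ are $\frac12$-Lipschitz.

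For $\mu>0$ and $\rho=e^{-\mu}$, sequences carry the inner product $\langle x,y\rangle=\sum_t\rho^{2t}x_t\cdot y_t$ and its norm $\|\cdot\|$. Delaying a sequence by $j$ steps multiplies this norm by at most $\rho^j$. In particular, $\|m(d)\|\le\|d\|$.

### A.2. Lipschitz Bound for the Update Map

**Lemma A.1.** *For all $g,g'$ and all $\mu>0$, we have $\|U(g)-U(g')\|\le6\|g-g'\|$.*

*Proof.* It suffices to treat one coordinate. Let $d=g-g'$. Evaluate $m_t$, $v_t$ and $V_t=\max\{v_t+\epsilon_1,1\}$ at $g'+sd$, where $s\in[0,1]$. The quantity $\sqrt{v_t+\epsilon_1}$ is the Euclidean norm of an affine function of $s$. Hence $U_t$ is Lipschitz in $s$ and, almost everywhere,

$$|\partial_sU_t|\le|m_t(d)|+\frac{|m_t|}{V_t}\Big(\gamma\sum_{u\le t}\beta_2^{t-u}d_u^2\Big)^{1/2}.\tag{3}$$

Set $A_t=1+\gamma\sum_{u\le t}\beta_2^{t-u}m_u^2$, with $A_{-1}=1$. Jensen's inequality gives $m_u^2\le(1-\beta_1)\sum_{j\le u}\beta_1^jg_{u-j}^2$, where $g$ now denotes the intermediate sequence. Since $1-\beta_1/\beta_2\ge(1-\beta_1)/2$,

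$$A_t\le1+(1-\beta_1)\sum_{j\ge0}(\beta_1/\beta_2)^jv_t\le3V_t.$$

Also $A_t-\beta_2A_{t-1}\ge\gamma m_t^2$. Therefore

$$\frac{\gamma m_t^2}{V_t^2}\le9\,\frac{A_t-\beta_2A_{t-1}}{A_t^2}\le9\Big(\frac1{\beta_2A_{t-1}}-\frac1{A_t}\Big).$$

Multiply by $\beta_2^{t-u}$ and sum over $t\ge u$. The right side telescopes to at most $9/\beta_2\le18$. As $\rho^{2t}\le\rho^{2u}$, the last term of (3) has norm at most $\sqrt{18}\,\|d\|$. Integrate over $s$ and use $1+\sqrt{18}<6$. ∎

### A.3. Convergence

Lemma A.1 gives

$$\|W(g)-W(g')\|\le6\sum_{j\ge1}\rho^j\,\|g-g'\|\le\frac6\mu\|g-g'\|.$$

With $\mu=17\lambda$, FPI contracts by $6/17<1/e$ per round. Hence $\max_t|x_t^k-w_t|\le e^{17\lambda T-k}\sqrt T R$, which proves the proposition. ∎

## B. Proof of Theorem 3.5

We treat every delay $B\ge0$ at once. Ordinary Adam is $B=0$.

### B.1. A One-Sided Bound for the Trajectory Map

**Lemma B.1.** *Suppose that*

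$$2q\le\mu\le(1-\beta_1)/2,\qquad \mu^3\ge16\lambda q^2e^{-2\mu B}.\tag{4}$$

*If $g,g'$ have entries in $[-G,G]$ and $d=g-g'$, then*

$$\|U(g)-U(g')\|\le2\|d\|,\qquad\langle d,W(g)-W(g')\rangle\le\frac{\|d\|^2}{2\lambda}.$$

*Proof.* Work in one coordinate. Extend $g,g'$ by zero and sum over all $t\ge0$. This leaves $\|d\|$ and the inner product with $d$ unchanged, and all sums converge. Write $m=m(d)$ and $e=W(g)-W(g')$.

**Step 1: Isolating the feedback.** Let $P_t=P(v_{t-B}(g))$, $P_t'=P(v_{t-B}(g'))$ and $Q_t=\max\{P_t,P_t'\}\le1$. A second moment increases by at most $q$ per step, so $1/Q_t\le e^{q/2}/Q_{t-1}$.

If $P_t\ge P_t'$, then

$$U_t(g)-U_t(g')=Q_t(m_t+r_t),\qquad r_t=(1-P_t'/P_t)\,m_t(g').$$

The other case is symmetric. In both cases,

$$|r_t|\le G\,|\log P_t-\log P_t'|\le q\sum_{u\le t-B}|d_u|.$$

Thus $\|r\|\le(2q/\mu)\rho^B\|d\|\le\|d\|$. The sequence $y=m+r$ satisfies $\|y\|\le2\|d\|$, which proves the first claim.

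**Step 2: Energy estimate.** From $e_{t+1}=e_t-Q_ty_t$ we get

$$y_te_t=\frac{e_t^2-e_{t+1}^2}{2Q_t}+\frac{Q_ty_t^2}2.$$

Sum with weights $\rho^{2t}$ and use $e_0=0$:

$$\langle y,e\rangle\le-\tfrac12(e^{2\mu-q/2}-1)\|e\|^2+\tfrac12\|y\|^2\le-\tfrac\mu2\|e\|^2+2\|d\|^2.$$

Since $|\langle r,e\rangle|\le\frac\mu2\|e\|^2+\frac1{2\mu}\|r\|^2$, it follows that

$$\langle m,e\rangle\le\big(2+2q^2\rho^{2B}/\mu^3\big)\|d\|^2.$$

**Step 3: Momentum.** We have $d_t=m_t+\kappa(m_t-m_{t-1})$. Summation by parts gives

$$\langle d,e\rangle=\big(1+\kappa(1-\rho^2)\big)\langle m,e\rangle+\kappa\rho^2\langle m,Qy\rangle.$$

Here $\kappa(1-\rho^2)\le2\kappa\mu\le1$, so

$$\langle d,e\rangle\le\big(4+2\kappa+4q^2\rho^{2B}/\mu^3\big)\|d\|^2.$$

Finally, $4+2\kappa\le4/(1-\beta_1)\le1/(4\lambda)$, and (4) bounds the remaining term by $1/(4\lambda)$. ∎

### B.2. Contraction of the Sweeps

Let $g^*=\nabla F(w)$, $d^k=g^k-g^*$ and $\sigma_k=\|g^k-g^{k-1}\|$, with $\sigma_0=0$. Define

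$$\Phi(x)=\sum_{t<T}\rho^{2t}\big[f_t(x_t)-f_t(w_t)-g_t^*\cdot(x_t-w_t)\big].$$

This function is convex and $\lambda$-smooth in the weighted inner product, with $\Phi(w)=0$ and $\nabla\Phi(x^k)=d^k$. Hence (Nesterov, 2004, Thm. 2.1.5)

$$\Phi(x')\ge\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+\frac1{2\lambda}\|\nabla\Phi(x')-\nabla\Phi(x)\|^2.\tag{5}$$

For $t$ in the block starting at $s$, let $\Delta_t^k=\sum_{u=s}^{t-1}(U_u^k-U_u^{k-1})$. Lemma B.1 gives $\theta\|\Delta^k\|\le2b\theta\sigma_k=\sigma_k/(4\lambda)$. Algorithm 1 reads

$$x^k=\alpha x^{k-1}+\theta\big(W(g^k)+\Delta^k-\alpha\Delta^{k-1}\big).$$

Apply (5) at $x=x^k$ with $x'=x^{k-1}$ and with $x'=w$. Add the results with weights $\alpha$ and $\theta$:

$$\Phi(x^k)\le\alpha\Phi(x^{k-1})+\theta\langle d^k,\Delta^k-\alpha\Delta^{k-1}\rangle-\frac{\alpha\sigma_k^2}{2\lambda}+\theta\Big[\langle d^k,W(g^k)-w\rangle-\frac{\|d^k\|^2}{2\lambda}\Big].$$

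The bracket is nonpositive by Lemma B.1. Moreover,

$$\theta|\langle d^k-d^{k-1},\Delta^{k-1}\rangle|\le\frac{\sigma_k^2+\sigma_{k-1}^2}{8\lambda}.$$

The potential $E_k=\Phi(x^k)-\theta\langle d^k,\Delta^k\rangle+\sigma_k^2/(8\lambda)$ therefore satisfies

$$E_k\le\alpha E_{k-1}+\frac{1-3\alpha}{8\lambda}\sigma_k^2\le\alpha E_{k-1},$$

because $\alpha\ge7/8$.

By (5), $\Phi(x^k)\ge\|d^k\|^2/(2\lambda)$. Also $\theta|\langle d^k,\Delta^k\rangle|\le(\|d^k\|^2+\sigma_k^2)/(8\lambda)$. Hence $E_k\ge3\|d^k\|^2/(8\lambda)$, while $E_0\le\lambda TR^2/2$. Using Lemma B.1 and $\lambda\le1/16$,

$$\max_{t\le T}|W_t(g^k)-w_t|\le2\sqrt T e^{\mu T}\|d^k\|\le TR\,e^{\mu T-\theta k/2}.$$

### B.3. Counting Rounds

Put $Z=\mu T+\Lambda$ and choose

$$b=\Big\lceil1/\lambda+\sqrt{T/(\lambda Z)}\Big\rceil,\qquad k_*=\lceil16\lambda bZ\rceil.$$

The accuracy is $\delta$, and the number of rounds is $k_*+\lceil T/b\rceil=O(\sqrt{\lambda TZ}+Z)$.

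For $B=0$, take $\mu=3(\lambda q^2)^{1/3}$. For $B\ge\log(2\lambda/q)/(4q)$, take $\mu=2q$. Both choices satisfy (4) and $\mu\le3\lambda$. The count is therefore $O(\sqrt{\lambda\mu}\,T+\sqrt{\lambda T\Lambda}+\Lambda)$, as claimed. ∎

## C. Proof of Theorem 4.1

We first prescribe gradients that drive a displacement along a chain of coordinates. We then realize them by one convex function, and show that each round reveals at most two more links.

### C.1. Parameters

Let $\xi>0$ be a sufficiently small universal constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\xi$ until it is fixed at the end of App. C.2. Set

$$N=\lceil\xi(\lambda/q)^{1/3}\rceil,\qquad\ell=\lceil N/(\xi^3\lambda)\rceil,\qquad\tau=N\ell,\qquad h=\min\{4,q\tau\}.$$

Then $1/N\le h\le16/N$. The lower bound follows from $q\tau\ge qN^2/(\xi^3\lambda)\ge1/N$. The upper bound is trivial for $N=1$. For $N\ge2$ it follows from $N\le2\xi(\lambda/q)^{1/3}$ and $\ell\le2N/(\xi^3\lambda)$.

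Define $H$ by $H^2\min\{1,\gamma\tau\}=h$. Since $q=\gamma G^2$ and $G\ge2$, we have $2\le H\le G$. Put $A=\xi H\ell$. From $\kappa\le1/\lambda\le\xi^3\ell/N$ we get

$$\kappa H\le\xi^2A/N,\qquad A^2/\tau\ge H^2/(\xi\lambda).\tag{6}$$

Assume $T\ge6\tau$, and set $J=(N+3)\lfloor T/(6\tau)\rfloor$. Then $T/(12\ell)\le J<T$.

### C.2. A Self-Sustaining Chain

Call the coordinates $0,\dots,J$ of $\mathbb R^{J+1}$ *sites*, and write $\mathbf 1_j$ for the basis vectors. All runs in this appendix start with $v_{-1}=4\beta_2/(1+\beta_2)\in[1,2]$ in every coordinate.

**Lemma C.1.** *There are sequences $s_t,d_t\in[-H,H]^{J+1}$, with $s_t=0$ for odd $t$ and $d_t=0$ for even $t$, and a vector $e_0$ supported on site $0$, with the following properties. Feed Adam the gradients $s_t$ from the origin, and separately the gradients $s_t+d_t$ from $e_0$. Let $e_t$ be the second trajectory minus the first. Then:*

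1. *all second moments are at least $1$, and $\|e_t\|_\infty\le3HT$;*
2. *each nonzero $d_t$ is supported within three consecutive sites and satisfies $d_t\cdot e_t\ge10H^2/\lambda$;*
3. *$e_{T,J}\ge3/\lambda$.*

*Proof.* A *tick* is an even step followed by an odd step. The construction has $\lfloor T/(6\tau)\rfloor$ stages of $\ell+2\tau$ ticks each, after which $d_t=0$. A stage starts from a source site $a$. It uses relay sites $a+1,\dots,a+N+1$ and braked sites $a+N+2$ and $a+N+3$. The last of these is the next source.

On even steps, $s_t$ equals $2$ at every site, except that it equals $H$ at the two braked sites during the last $\tau$ ticks of their stage. We specify $d_t$ below, after three general observations.

Bars refer to the first run. With gradients $2,0,2,0,\dots$, its second moment alternates between $4/(1+\beta_2)$ and $4\beta_2/(1+\beta_2)$. Larger gradients only increase it. Since $s_td_t=0$,

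$$v_t-\bar v_t=\gamma\sum_{u\le t}\beta_2^{t-u}d_u^2\ge0.$$

This proves the floor. Writing $P_t=P(v_t)$ and $\bar P_t=P(\bar v_t)$, each site obeys

$$e_{t+1}-e_t=-P_tm_t(d)+(\bar P_t-P_t)m_t(s).\tag{7}$$

The last term is nonnegative. Hence, at every site and for all $t\ge t_0$,

$$e_t\ge e_{t_0}-\sum_{t_0\le u<t}|d_u|-\kappa H.\tag{8}$$

At a relay site, $\bar P_t$ is 2-periodic. So $\omega=(1-\beta_1)\sum_{j\ge0}\beta_1^j\bar P_{u+j}\in[1/4,1]$ is the same for all odd $u$. Suppose $|d_u|\le12\xi H$ during a period of at most $2\ell$ ticks that starts with the site's first perturbation. Throughout that period and at its end,

$$e_t=-\omega\sum_{u<t}d_u+O(\xi A/N).\tag{9}$$

To see this, rewrite the right side of (7) as $-\bar P_tm_t(d)+(\bar P_t-P_t)m_t(s+d)$. The first terms sum to $-\omega\sum_{u<t}d_u$, with error at most $\sum_{u<t}\beta_1^{t-u}|d_u|\le\kappa H$. For the second terms,

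$$\bar P_t-P_t=O\big(\xi^2H^2\min\{1,\gamma\ell\}\big)=O(\xi^2/N).$$

They therefore sum to $O(\xi^2H\ell/N)$. Together with (6), this proves (9).

We maintain the invariant that the source has displacement at least $c_0H\ell$ when its stage begins. The constant $c_0\in(0,1]$ is determined in Phase 3 and does not depend on $\xi$. Initially $e_0=c_0H\ell\,\mathbf 1_0$. In each phase, the stated $d_t$ is applied on odd steps.

**Phase 1: Handover ($\ell$ ticks).** Set

$$d_t=\frac A{\omega\ell}(\mathbf 1_a-\mathbf 1_{a+1}).$$

By (8), $e_{t,a}\ge c_0A/\xi-4A-\kappa H\ge3A$. By (9), $e_{t,a+1}\le2A$. Thus $d_t\cdot e_t\ge A^2/\ell\ge A^2/\tau$.

**Phase 2: Relay ($\tau$ ticks).** For $i=j\ell+l$, with $0\le j<N$ and $0\le l\le\ell$, define

$$\chi_i=A\Big(1-\frac i{2\tau}\Big)\Big(\cos\frac{\pi l}{2\ell}\,\mathbf 1_{a+1+j}+\sin\frac{\pi l}{2\ell}\,\mathbf 1_{a+2+j}\Big).$$

In tick $i=0,\dots,\tau-1$, set $d_t=(\chi_i-\chi_{i+1})/\omega$. We have $|\chi_i-\chi_{i+1}|\le3A/\ell$, so $|d_t|\le12\xi H$.

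During Phases 1 and 2, each relay site is perturbed within at most $2\ell$ consecutive ticks. By (9), $e_t=\chi_i+O(\xi A/N)$ on the two sites supporting $d_t$. Also

$$(\chi_i-\chi_{i+1})\cdot\chi_i\ge|\chi_i|\big(|\chi_i|-|\chi_{i+1}|\big)\ge\frac{A^2}{4\tau}.$$

Hence $d_t\cdot e_t\ge(1/4-O(\xi))A^2/\tau$. The last relay site ends this phase with displacement $A/2+O(\xi A)$.

**Phase 3: Braking ($\tau$ ticks).** In tick $i=0,\dots,\tau-1$, set

$$d_t=\frac A{8\tau}\mathbf 1_{a+N+1}+(-1)^iH(\mathbf 1_{a+N+2}-\mathbf 1_{a+N+3}).$$

By (8), the last relay site keeps a displacement of at least $A/4$.

Both braked sites enter this phase with displacement zero. They share the same $P_t$ and the same last term in (7). Their squared gradients equal $H^2$ at every step of the phase, so $P_t$ is monotone there. At site $a+N+2$, the partial sums of $d_t$ lie in $[0,H]$, and hence so do those of $m_t(d)$. Abel summation gives $|\sum_{u<t}P_um_u(d)|\le2H$ at both sites. Their displacements therefore differ by at most $4H$, and

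$$d_t\cdot e_t\ge\frac{A^2}{32\tau}-4H^2.$$

It remains to restore the invariant. During this phase, the braked sites satisfy $1\le\bar v_t\le v_t\le4+2h\le12$. On both steps of each tick $i\ge\tau/2$,

$$v_t-\bar v_t\ge\gamma H^2\sum_{l<i}\beta_2^{2l+1}\ge\frac{H^2}3(1-e^{-\gamma\tau})\ge\frac h6.$$

On $[1,12]$, the slope of $P$ is at most $-1/160$. So $\bar P_t-P_t=\Omega(h)$ on these steps. Over the same steps,

$$\sum m_t(s)\ge H\lfloor\tau/2\rfloor-\kappa H\ge H\tau/4.$$

By (7), each braked site ends with displacement at least $\Omega(hH\tau)-2H$. Since $h\tau\ge\ell\ge\xi^{-3}$, this is at least $c_0H\ell$ for a universal $c_0$ and all small $\xi$.

Now fix $\xi$ small enough. By (6), all three phases satisfy claim 2. Applying (8) after the last stage gives $e_{T,J}\ge c_0H\ell-\kappa H\ge3/\lambda$. Each run moves a coordinate by at most $H$ per step, which completes claim 1. ∎

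With $\xi$ fixed, $\ell=O(S^\star)$ and $\tau=O(\lambda(S^\star)^2)$. It therefore suffices to show that $J/2$ rounds are necessary.

### C.3. Realization by One Convex Function

**Hidden coordinates.** Put $r=\lceil9H^2T^4\rceil$ and $D=4pT^3r$. Replace each site by a group of $D$ coordinates. Let $I_0=1$, and let $I_1,\dots,I_J$ be independent and uniform in $\{1,\dots,D\}$. Let $\iota$ place the entry of site $j$ at coordinate $I_j$ of group $j$, with zeros elsewhere.

Let $\bar s_t$ repeat each entry of $s_t$ throughout its group. Let $\bar y_t$ be Adam's trajectory from the origin under the gradients $\bar s_t$. It does not depend on the indices. Since Adam acts coordinatewise, the gradients $\bar s_t+\iota d_t$ produce the trajectory $y_t=\bar y_t+\iota e_t$ from $\iota e_0$. Define the convex functions

$$\varphi_t(y)=\begin{cases}\bar s_t\cdot(y-\bar y_t),&d_t=0,\\[2pt] \max\big\{T^{-2}|y-\bar y_t|,\ \ \iota d_t\cdot(y-\bar y_t)-6H^2/\lambda\big\},&d_t\ne0.\end{cases}\tag{10}$$

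Put $y_t'=y_t-(\bar s_t+\iota d_t)/\lambda$. We claim that

$$\bar s_t+\iota d_t\in\partial\varphi_t(y_t').\tag{11}$$

This is clear if $d_t=0$. Otherwise $\bar s_t=0$ and $y_t'-\bar y_t=\iota(e_t-d_t/\lambda)$. By Lemma C.1, the affine term in (10) is at least $(10-3-6)H^2/\lambda$. Since $1/\lambda\le T$, the norm term is at most $T^{-2}\cdot4HT^{3/2}\le H^2/\lambda$. So the affine term attains the maximum, which proves (11).

**A clock.** Let $z_t$ be the scalar Adam trajectory from $0$ under the gradients $c_t=-2+\lambda^2t/T\in[-2,-1]$. Its second moments lie in $[1,4]$, and $z_{t+1}-z_t\ge(1-\beta_1)/4\ge4\lambda$. So the points $z_t'=z_t-c_t/\lambda$ increase by at least $3\lambda$ per step.

Choose affine functions $\psi_t$ of slope $c_t$ such that $\psi_t$ and $\psi_{t+1}$ cross at $(z_t'+z_{t+1}')/2$. Then

$$\psi_t(z_t')-\psi_u(z_t')\ge\lambda^3/T\qquad(u\ne t).$$

Use the remaining $D'=n-(J+1)D$ coordinates as copies of the clock, and define

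$$\Psi(z,y)=\max_{t<T}\Big[\sum_{i=1}^{D'}\psi_t(z^{(i)})+\varphi_t(y)\Big],\qquad f(x)=\min_{x'}\Big[\Psi(x')+\frac\lambda2|x-x'|^2\Big].$$

The values $|\varphi_u(y_t')|$ are bounded by a polynomial in $T$, $p$ and $G$, uniformly over the indices. For $n$ as in the theorem, $D'\lambda^3/T$ exceeds twice this bound. Term $t$ then attains the maximum at $(z_t',\dots,z_t',y_t')$.

The Moreau envelope $f$ is convex and $\lambda$-smooth. It satisfies $\nabla f(x)=g$ exactly when $g\in\partial\Psi(x-g/\lambda)$, and the minimizer in its definition is then $x-g/\lambda$. Every subgradient of $\Psi$ has entries in $[-H,H]$, so $\|\nabla f\|_\infty\le H\le G$. By (11),

$$\nabla f(z_t,\dots,z_t,y_t)=(c_t,\dots,c_t,\bar s_t+\iota d_t).$$

By induction, full-batch Adam on $f$ follows $w_t=(z_t,\dots,z_t,y_t)$. Both assumptions hold, and the initial state does not depend on $I_1,\dots,I_J$.

### C.4. Each Round Reveals at Most Two Sites

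Say that a query $(z,y)$ *exposes* site $j$ if, for some $t$, the index $I_j$ is among the $r$ largest entries of $y-\bar y_t$ in group $j$. Entries are compared by absolute value, with ties broken by index. A query independent of $I_j$ exposes site $j$ with probability at most $Tr/D$.

**Lemma C.2.** *Delete from (10) any collection of affine terms $\iota d_t\cdot(y-\bar y_t)-6H^2/\lambda$ whose sites are all unexposed by a query $x=(z,y)$. Then $f(x)$ and $\nabla f(x)$ do not change.*

*Proof.* Consider a deleted term. Let $\vartheta$ be the largest absolute entry of $y-\bar y_t$ on the support of $\iota d_t$. At least $r$ entries of $y-\bar y_t$ have absolute value at least $\vartheta$. Whenever $\|y'-y\|_\infty\le H/\lambda$, we therefore have

$$\iota d_t\cdot(y'-\bar y_t)-\frac{6H^2}\lambda\le3H\Big(\vartheta-\frac H\lambda\Big)\le T^{-2}|y'-\bar y_t|.$$

So the deletions leave $\Psi$ unchanged on the box $\|x'-x\|_\infty\le H/\lambda$. The minimizers defining both envelopes lie in this box, and hence coincide. ∎

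Let $f^{(j)}$ be the envelope obtained by deleting every such affine term that involves a site beyond $j$. It depends only on $I_1,\dots,I_j$.

Take a solver with $K<J/2$ rounds, and simulate it by answering round $k$ with $f^{(2k)}$. Its queries in round $k$ are independent of all $I_j$ with $j>2k-2$. By a union bound, the probability that some query exposes such a site is at most

$$KpJ\cdot\frac{Tr}D\le\frac14.$$

A term deleted from $f^{(2k)}$ involves only sites beyond $2k-2$, because its support lies within three consecutive sites. Outside the event just bounded, Lemma C.2 shows that every simulated answer equals the true one. The simulated and true outputs then agree.

The simulated output is independent of $I_J$. In group $J$, the true endpoint differs from $\bar y_T$ by at least $3/\lambda$ at coordinate $I_J$, and equals it elsewhere. An output with sup-norm error at most $1/\lambda$ therefore identifies $I_J$. The simulation does so with probability at most $1/D$.

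Averaged over the indices, the solver thus succeeds with probability at most $1/4+1/D<1/2$. Some fixed choice of indices has the same bound. In the original units, the tolerance $1/\lambda$ is $\nu/L$, and $J/2\ge T/(24\ell)=\Omega(T/S^\star)$. ∎
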